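# Causal Mediation Analysis with Multiple Treatments, Latent Confounders and Arbitrarily Dependent Individual Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactions between treatments can identify direct and indirect effects despite latent mediator–outcome confounders. Existing results of this kind require individual effects to be constant or suitably uncorrelated. In this article, we let the confounder determine every coefficient of the model and the whole mediator–outcome curve, with no independence or monotonicity assumption on them.

We find the exact worst-case length of the identified set for the natural effects. It is an explicit function of the distribution of the individual interactions, which is itself identifiable. This yields a necessary and sufficient condition on that distribution for point identification. The condition holds generically once the number $J$ of treatments exceeds the dimension of the confounder by two. For linear curves, it also identifies the joint distribution of individual direct and indirect effects. For log-concave interactions and a confounder of any dimension, the length is at most $\sqrt{2/\{\pi(J-2)\}}$ times the range of the individual direct effects, and the constant is asymptotically sharp. Finally, for designs with finitely many levels, we give an exact algebraic criterion and root-$n$ estimators.

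## Introduction

An experiment that randomizes a treatment reveals its total effect on an outcome. Mediation analysis asks how much of this effect passes through a given intermediate variable. The classical answer multiplies the effect of the treatment on the mediator by the effect of the mediator on the outcome (Baron and Kenny 1986). Potential outcomes give general definitions of the natural direct and indirect effects (Robins and Greenland 1992; Pearl 2001), which are identifiable under sequential ignorability (Imai, Keele, and Yamamoto 2010). That assumption excludes latent confounders of the mediator and the outcome, and randomizing the treatment does nothing to secure it.

Latent confounders can be handled with an instrument for the mediator (Frölich and Huber 2017) or with proxies (Dukes, Shpitser, and Tchetgen Tchetgen 2023; Bai, Sun, and Cui 2026). When neither is available, interactions can serve as instruments (Ten Have et al. 2007). Li et al. (2020) observed that an experiment with several treatments supplies such interactions itself. If the treatments interact in their effect on the mediator but not in their direct effect, a constant mediator effect is identifiable, and so are the natural effects.

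A second difficulty arises when effects vary between individuals. If the treatment changes an individual's mediator by $A$, and each unit of the mediator changes the outcome by $B$, the average indirect effect is
$$E(AB)=E(A)E(B)+\operatorname{Cov}(A,B).$$
Knowing both averages does not determine even its sign (Bullock, Green, and Ha 2010; Glynn 2012). Methods based on interactions or subgroups remove the covariance by an independence or zero-covariance assumption (Small 2012; Reardon and Raudenbush 2013; Fu 2024).

Econometric work on random coefficients meets the same obstacle. Control functions require a first stage that is monotone in a scalar unobservable (Florens et al. 2008; Masten and Torgovitsky 2016). Gautier and Hoderlein (2011) avoid this for a binary regressor, whose selection equation can be rescaled freely. The work closest to ours is Hoderlein, Holzmann, and Meister (2017). They showed that the triangular random coefficient model with a continuous regressor is not identifiable, even in its means, and restored identification by an independence assumption on the first-stage slope.

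In this article, we determine what multiple treatments can identify when both difficulties are present and no such assumption is made. The answer depends on whether individuals who share the same pattern of interactions can differ continuously in its overall size. We compute exactly how much is lost when they can, and we show that additional treatments remove or shrink the loss. We then solve the corresponding problem for finite designs and construct estimators.

## Preliminaries

### Observed random variables

We observe treatments $\mathbf Z=(Z_1,\dots,Z_J)$ with $J\ge2$, a real mediator $M$ and a real outcome $Y$. The treatments may be dependent. A latent variable $U$, with values in an arbitrary space, collects all characteristics of an individual, including the error terms.

### Potential outcomes and assumptions

The potential values $M(\mathbf z)$ and $Y(\mathbf z,m)$ are functions of $U$, and $Y(\mathbf z)=Y(\mathbf z,M(\mathbf z))$. We assume no interference, consistency, and independence of $\mathbf Z$ and $U$. The causal graph has arrows from both $\mathbf Z$ and $U$ to $M$ and $Y$, and an arrow from $M$ to $Y$.

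Two models are *equivalent* if they give the same law of $(\mathbf Z,M,Y)$. The symbol $\Delta$ denotes the difference between the values of a quantity in two equivalent models. The *identified set* of a parameter consists of its values over all equivalent models, and its *length* is its diameter.

### Definitions of direct and indirect effects

We use the definitions of Li et al. (2020). Let $\mathbf z^*$ be $\mathbf z$ with $z_j$ replaced by $z_j^*$. The individual natural direct and indirect effects of $Z_j$ are
$$Y(\mathbf z,M(\mathbf z))-Y(\mathbf z^*,M(\mathbf z)),\qquad Y(\mathbf z^*,M(\mathbf z))-Y(\mathbf z^*,M(\mathbf z^*)).$$
Averaging over individuals and over the other treatments gives $NDE(z_j,z_j^*)$ and $NIE(z_j,z_j^*)$. Their sum is the total effect $TE(z_j,z_j^*)$. We take the compared settings to belong to the design, so the total effect is identifiable.

## Methods

We first introduce the model and study identification with continuous treatments. We then turn to finite designs and to estimation.

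### Causal models

We consider
$$
\begin{aligned}
M(\mathbf z)&=A_0+\sum_jA_jz_j+\sum_{j\le k}Q_{jk}z_jz_k,\\
Y(\mathbf z,m)&=D_0+\sum_jD_jz_j+f(m),\qquad f(0)=0.
\end{aligned}\tag{1}
$$
All coefficients, and the curve $f$, are functions of $U$ with arbitrary dependence. We assume that $A_0$ and $D_0$ have finite variance. The other coefficients and the Lipschitz constant of $f$ are bounded by unknown constants. We call the model *linear* if $f(m)=Bm$ for a random slope $B$.

Model (1) imposes the condition of Li et al., for quadratic mediator responses and additive direct effects, on each individual separately. Their second simulation study is a linear model in which only $A_0$ and $D_0$ are random.

Under (1), $NDE(z_j,z_j^*)=(z_j-z_j^*)E(D_j)$ and $NIE=TE-NDE$. Per unit change of the treatment, the identified sets of both natural effects therefore have the same length as that of $E(D_j)$.

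### Identification of average effects

We focus on $Z_1$. In this and the next two subsections, we assume $Q_{11}=0$. Write $\mathbf z=(t,w)$, $p=J-1$, $A=A_1$, $D=D_1$ and $R=(Q_{12},\dots,Q_{1J})$. Then
$$M(t,w)=M(0,w)+tS(w),\qquad S(w)=A+R\cdot w .$$
We call the law $\nu$ of $R$ on $\mathbb R^p$ the *interaction law*.

**Condition 1.** One of the following holds for the models being compared.

(a) The support of $\mathbf Z$ is $\mathbb R^J$.

(b) The support of $\mathbf Z$ has an interior point, and the curves $f$ extend holomorphically to a common strip around the real axis, with uniformly bounded derivative.

Linear curves satisfy the requirement in (b), so for them an arbitrarily small open set of treatment values suffices.

Write $R=r\theta$ with $r=|R|$, and decompose $\nu$ away from the origin as $\nu_\theta(dr)\,\omega(d\theta)$. Here $\nu_\theta$ is the conditional law of the size $r$ given the direction $\theta$.

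For fixed $\theta$, call $0<a<a'$ *linked* if $\nu_\theta$ dominates a positive multiple of Lebesgue measure on $[a,a']$. Together with equality, this is an equivalence relation. Its classes are single points and at most countably many intervals $I$, which we call *scale intervals*. Define
$$
\kappa(\nu)=\nu(\{0\})+\int\sum_I\ \min_{c\ge0}\int_I\Big|1-\frac cr\Big|\,\nu_\theta(dr)\ \omega(d\theta).\tag{2}
$$
The integrand is measurable in $\theta$ by Step 4 below, and $0\le\kappa\le1$. We have $\kappa(\nu)=0$ exactly under the following condition.

**Condition 2.** $\nu(\{0\})=0$, and for $\omega$-almost every $\theta$ there is no scale interval.

For example, Condition 2 holds if $R\ne0$ and its direction determines its size up to countably many possibilities. It places no restriction on how $R$ is related to $A$, $D$ or $f$.

**Theorem 1.** *Under Condition 1, the interaction law is identifiable. Let $\nu$ be any law with bounded support, and restrict $D$ to a given interval of length $\rho$. Then*
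$$\sup|\Delta E(D)|=\rho\,\kappa(\nu),$$
*where the supremum is over equivalent pairs of models with interaction law $\nu$. The supremum over linear models is the same.*

*In particular, without any known bound on $D$, the natural effects of $Z_1$ are identifiable in every model with interaction law $\nu$ if and only if $\nu$ satisfies Condition 2.*

*Proof.* After subtracting a multiple of $Z_1$ from $Y$ and rescaling, we may assume $D\in[0,1]$. Steps 1–3 prove the upper bound, and Steps 4–5 prove the lower bound. The letter $K$ denotes a finite constant.

*Step 1: reduction to slopes.* The characteristic function of $(M(\mathbf z),Y(\mathbf z))$ is continuous in $\mathbf z$, so it is identifiable on the support of $\mathbf Z$. Under (b), the imaginary parts of $M(\mathbf z)$ and $Y(\mathbf z)$ are uniformly small on a small complex neighborhood of any real point. The characteristic function is then real analytic in $\mathbf z$. In either case, the law of $(M(\mathbf z),Y(\mathbf z))$ is identifiable for every $\mathbf z\in\mathbb R^J$.

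We have $M(t,w)/t\to S(w)$ as $t\to\infty$, and $\epsilon S(v/\epsilon)\to R\cdot v$ as $\epsilon\to0$. By the Cramér–Wold theorem, $\nu$ is identifiable.

For $\varphi\in C_c^\infty(0,\infty)$ and $S=S(w)$, the Lipschitz property gives
$$t^{-1}E\big[Y(t,w)\varphi\{M(t,w)/t\}\big]=E\big[\{D+f(tS)/t\}\varphi(S)\big]+O(1/t).$$
Average this identity over $t\in[1,\tau]$ with weight $dt/(t\log\tau)$. Put $B_\tau=(\log\tau)^{-1}\int_1^\tau f(m)m^{-2}dm$. For $S>0$, a change of variables gives
$$\Big|\frac1{\log\tau}\int_1^\tau\frac{f(tS)}{t^2}\,dt-SB_\tau\Big|\le\frac{KS|\log S|}{\log\tau}.$$
The $B_\tau$ are uniformly bounded. Along a sequence $\tau\to\infty$, they converge weakly in $L^2$ in each of the two models to a bounded variable, which we call $B$. Hence
$$\Delta E\big[\{D+BS(w)\}\varphi(S(w))\big]=0\quad\text{for all }w\text{ and all }\varphi\in C_c^\infty(0,\infty).\tag{3}$$

*Step 2: a differential identity.* In (3), take $w=v/\epsilon$ and $\varphi(s)=\epsilon\psi(\epsilon s)$, where $\epsilon>0$ and $\psi\in C_c^\infty(0,\infty)$. Differentiating at $\epsilon=0+$ gives
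$$\Delta E\big[(D+BA)\psi(R\cdot v)+BA\,(R\cdot v)\psi'(R\cdot v)\big]=0.\tag{4}$$
Let $\gamma(x)=\Delta E(D\mid R=x)$ and $\xi(x)=\Delta E(BA\mid R=x)$. Then $|\gamma|\le1$ and $\xi$ is bounded. Define the compactly supported distribution
$$\Lambda(h)=\int\{\gamma h+\xi(h+x\cdot\nabla h)\}\,d\nu .$$
By (4) for $v$ and $-v$, the distribution $\psi\mapsto\Lambda\{\psi(x\cdot v)\}$ is supported at zero. Its order is at most one, so $\Lambda(e^{isx\cdot v})$ is affine in $s$ for every $v$. The Fourier transform of $\Lambda$ is entire, and its Taylor series therefore has no terms of degree two or more. Thus $\Lambda$ is supported at the origin.

Take $h(r\theta)=a(\theta)u(r)/r$, with $a$ smooth and $u\in C_c^\infty(0,\infty)$. Then $h+x\cdot\nabla h=a(\theta)u'(r)$. Using all $a$ and a countable dense family of $u$, we obtain, for almost every $\theta$,
$$\int\Big(\frac\gamma r\,u+\xi u'\Big)d\nu_\theta=0\quad\text{for all }u .$$
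Consequently, there is a function $b$ of locally bounded variation on $(0,\infty)$ such that
$$\xi\,\nu_\theta(dr)=b(r)\,dr,\qquad db=\frac\gamma r\,\nu_\theta(dr).\tag{5}$$

*Step 3: the upper bound.* We have $|b|\,dr\le K\nu_\theta$. So if $b(r+)\ne0$, then $r$ is linked to a point on its right, and likewise on the left. It follows that $b=\sum_Ib1_I$ almost everywhere.

Let $e$ be the right endpoint of a scale interval $I$. If $e\in I$ then $b(e+)=0$, and if $e\notin I$ then $b(e-)=0$. The corresponding statements hold at a positive left endpoint. Hence $d(b1_I)=1_I\,db$. Summing over $I$ and using (5), we find that $\gamma=0$ almost everywhere outside the scale intervals.

Suppose that $\int_Ir^{-1}d\nu_\theta<\infty$. Then $b1_I$ has a limit at zero. This limit vanishes, since otherwise $\nu_\theta$ would dominate a multiple of Lebesgue measure near zero within $I$, and the integral would diverge. The function $b1_I$ also vanishes for large $r$. Hence $\int_I(\gamma/r)\,d\nu_\theta=0$, and
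$$\Big|\int_I\gamma\,d\nu_\theta\Big|\le\min_{c\ge0}\int_I\Big|1-\frac cr\Big|\,d\nu_\theta .$$
If $\int_Ir^{-1}d\nu_\theta=\infty$, the minimum is attained at $c=0$ and the inequality is trivial. Therefore $|\Delta E(D)|=|\int\gamma\,d\nu|\le\kappa(\nu)$.

*Step 4: nearly extremal solutions of (5).* For an integer $k$, call $a<a'$ *$k$-linked* if $a\ge1/k$ and $\nu_\theta(dr)\ge dr/k$ on $[a,a']$. The nontrivial classes are compact intervals $I'$.

On each $I'$, let $c$ be the smallest median of the measure $r^{-1}\nu_\theta$, and set $\gamma_k=\operatorname{sign}(r-c)$. If $c$ is an atom, choose $\gamma_k(c)\in[-1,1]$ to balance the two sides. Then $\int_{I'}(\gamma_k/r)\,d\nu_\theta=0$. Set $\gamma_k=0$ outside these intervals.

The function $b(r)=\int_{(0,r]}\gamma_k(s)s^{-1}\nu_\theta(ds)$ vanishes outside the intervals $I'$ and satisfies $|b|\le k$. So (5) holds with a function $\xi_k$ such that $|\xi_k/r|\le k^3$. These functions can be chosen measurable in $(\theta,r)$, because domination can be checked on rational intervals.

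A median minimizes absolute deviation, so
$$\int_{I'}\gamma_k\,d\nu_\theta=\int_{I'}\gamma_k\Big(1-\frac cr\Big)d\nu_\theta=\min_{c'\ge0}\int_{I'}\Big|1-\frac{c'}r\Big|\,d\nu_\theta .$$
The sum of these minima is at most the integrand in (2). Each scale interval is an increasing union of intervals $I'$ as $k\to\infty$, and the medians are bounded. Fatou's lemma along convergent subsequences of medians shows that the sum converges to that integrand. Thus
$$\int_{x\ne0}\gamma_k\,d\nu\longrightarrow\kappa(\nu)-\nu(\{0\}).\tag{6}$$

*Step 5: two equivalent models.* Fix $k$ and drop it from the notation. We construct linear models $P_+$ and $P_-$ in which $R\sim\nu$ and all coefficients other than $(A,R,B,D)$ vanish. Then
$$(M(t,w),Y(t,w))=t\,(S,\ D+BS).$$
On $\{R=0\}$, take $A=1$, with $(D,B)=(1,0)$ under $P_+$ and $(D,B)=(0,1)$ under $P_-$. These individuals give the same observations in both models.

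On $\{R\neq0\}$, put $A=rX$, so that $S=r(X+\theta\cdot w)$. Let $\alpha$ be a smooth probability density supported in $[-1,1]$, and let $\alpha_L(B)=\alpha(B/L)/L$. Fix $\epsilon\in(0,1)$. Given $R$, let $(X,B,D)$ have the following law on $[-1,1]\times[-L,L]\times[0,1]$:
$$
\begin{aligned}
&(1-\epsilon)\,\alpha(X)\alpha_L(B)\,dX\,dB\,\Big\{\frac{1\pm\gamma}2\delta_1+\frac{1\mp\gamma}2\delta_0\Big\}(dD)\\
&\quad+\Big\{\frac\epsilon{4L}\pm(1-\epsilon)\frac{\xi}{2r}\alpha'(X)\alpha_L'(B)\Big\}\,dX\,dB\,dD .
\end{aligned}
$$
Its total mass is one. It is nonnegative for large $L$, because $\alpha_L'=O(L^{-2})$.

Let $\Phi(s,y)$ be smooth. For fixed $(B,D)$, put $\varphi(s)=\Phi_y(s,D+Bs)$. Express $\delta_1-\delta_0$ by integrating the $D$-derivative over $[0,1]$, and integrate the last term by parts in $B$. The difference of the expectations of $\Phi(S,D+BS)$ becomes $1-\epsilon$ times the integral, against $\alpha_L(B)\,dB\,dD\,\omega(d\theta)$, of
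$$\iint\gamma\,\alpha(X)\varphi(S)\,dX\,d\nu_\theta-\iint\frac\xi r\,\alpha'(X)S\varphi(S)\,dX\,d\nu_\theta .$$
Use (5), and integrate the first term by parts in $r$ and the second in $X$. Both double integrals equal
$$-\iint b(r)\alpha(X)\{\varphi(S)+S\varphi'(S)\}\,dX\,dr,$$
so they cancel. The two models therefore give the same law of $(M(\mathbf z),Y(\mathbf z))$ for every $\mathbf z$. Finally,
$$E_+(D)-E_-(D)=\nu(\{0\})+(1-\epsilon)\int_{x\neq0}\gamma\,d\nu .$$
Letting $\epsilon\to0$ and using (6) completes the proof. ∎

Since $\nu$ is identifiable, Condition 2 is a property of the observed law. The lower bound holds for every design.

Step 3 uses the principle that a differential constraint on a measure limits where it can be singular. De Philippis and Rindler (2016) develop this principle in general. We need only its elementary one-dimensional case.

### The number of treatments

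With two treatments, $R$ is a scalar, and any continuous density for it violates Condition 2. The next theorem shows what further treatments contribute.

**Theorem 2.** *Let $R$ be bounded.*

*(a) Suppose that $R=r_0+R^\circ$, where the law of $R^\circ$ is singular with respect to Lebesgue measure on $\mathbb R^{J-1}$. Then $\kappa(\nu)=0$ for almost every $r_0$. This applies whenever $R^\circ$ is a Lipschitz function of a latent vector of dimension $d\le J-2$. The conclusion can fail for every $r_0$ when $d=J-1$.*

*(b) If $J\ge3$ and $R$ has a log-concave density, then*
$$\kappa(\nu)\le\sqrt{\frac2{\pi(J-2)}}.$$
*The supremum of $\kappa$ over these laws is asymptotic to the right side as $J\to\infty$.*

*Proof.* (a) Let $F$ be a Borel null set carrying $R^\circ$. By polar coordinates centered at any point $x$, for almost every point $o$ the line through $x$ and $o$ meets $F$ in a set of length zero. By Fubini's theorem, for almost every $o$ this holds almost surely with $x=R^\circ$.

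Take such an $o$ that is not an atom, and put $r_0=-o$. Then $\nu(\{0\})=0$, and almost every $\nu_\theta$ is singular, so Condition 2 holds.

A Lipschitz image of a subset of $\mathbb R^d$ is null in $\mathbb R^p$ when $d<p$. When $d=p$, the uniform law on a ball violates Condition 2 wherever the ball is centered.

(b) Let $q$ be the density of $R$. Then $\nu_\theta(dr)\propto r^{p-1}q(r\theta)\,dr$. By log-concavity, one scale interval carries all of $\nu_\theta$. As in Step 4, its contribution to (2) is
$$\nu_\theta(r>c)-\nu_\theta(r<c),$$
where $c$ is the median of the probability density $u(r)\propto r^{p-2}q(r\theta)$.

We compare $u$ with the gamma density $u_0(r)=r^{p-2}e^{-r}/(p-2)!$, in the spirit of the radial estimates of Bobkov (2003). The contribution is unchanged by rescaling $r$, so we may assume that $c$ is also the median of $u_0$.

The ratio $u/u_0$ is log-concave, and $u-u_0$ integrates to zero on each side of $c$. Hence $\{u\ge u_0\}$ is an interval with endpoints $a\le c\le a'$. Thus $(r-a)(u-u_0)\ge0$ on $(0,c)$, and $(r-a')(u-u_0)\le0$ on $(c,\infty)$. Integration gives
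$$\int_0^cru\,dr\ge\int_0^cru_0\,dr,\qquad\int_c^\infty ru\,dr\le\int_c^\infty ru_0\,dr .$$
Let $G$ be a gamma variable with shape $p$. Since $\nu_\theta(dr)\propto ru(r)\,dr$, the contribution is at most
$$\Pr(G>c)-\Pr(G<c)=\frac{2e^{-c}c^{p-1}}{(p-1)!}\le\sqrt{\frac2{\pi(p-1)}}.\tag{7}$$
The equality follows by integration by parts. The inequality follows by maximizing at $c=p-1$ and applying Stirling's lower bound.

Densities proportional to $e^{-|x|}$ on large centered balls approach the left side of (7). The central limit theorem gives $c=p-1+o(\sqrt p)$, so the inequality in (7) is asymptotically an equality. ∎

In (a), the dimension $d$ counts only the latent variables that enter $R$. The remaining coefficients and the curve $f$ may depend on any number of others. Neither $d$ nor the Lipschitz function needs to be known, and competing models are not assumed to have this structure.

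### Identification of the distribution of individual effects

In a linear model, the individual direct and indirect effects per unit of $Z_1$ are $D$ and $B(A+R\cdot w)$. Although each individual is observed only once, their joint distribution can be recovered.

**Theorem 3.** *Consider linear models, and let the support of $\mathbf Z$ have an interior point. The joint law of $(A,R,B,D)$ is identifiable in every model with interaction law $\nu$ if and only if $\nu$ satisfies Condition 2.*

*Proof.* Necessity follows from Theorem 1. For sufficiency, put $T=D+BA$. As $t\to\infty$,
$$\{M(t,w)+\epsilon Y(t,w)\}/t\to A+\epsilon T+(1+\epsilon B)R\cdot w .$$
By Step 1 and the Cramér–Wold theorem, the law of $(A+\epsilon T,(1+\epsilon B)R)$ is identifiable for every $\epsilon$. For small $\epsilon$, the direction of $(1+\epsilon B)R$ is $\theta$.

Let $\sigma_\theta$ be the difference between the conditional laws of $(A,T,B,r)$ given $\theta$ in two equivalent models. Using rational $\epsilon$ and then continuity, for almost every $\theta$ we have
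$$\int(A+\epsilon T)^a\varphi(r+\epsilon Br)\,d\sigma_\theta=0$$
for all small $\epsilon$, all integers $a\ge0$ and all smooth $\varphi$. The Taylor coefficient of $\epsilon^s$ gives
$$\sum_{l=\max(0,s-a)}^{s}\binom a{s-l}\frac1{l!}\int\varphi^{(l)}\,d\lambda_l=0.\tag{8}$$
Here $\lambda_l$ is the image of the signed measure $A^{a-s+l}T^{s-l}(Br)^l\sigma_\theta$ on the $r$-axis. These measures have compact support and satisfy $|\lambda_l|\le K\nu_\theta$.

Suppose that some $\lambda_l$ is nonzero, and take the largest such $l$. Equation (8) rules out $l=0$. For $l\ge1$, it expresses the $l$th distributional derivative of $\lambda_l$ through lower-order derivatives of measures. Integrating $l$ times from $-\infty$ shows that $\lambda_l$ has a density of locally bounded variation. A nonzero density of this kind is bounded away from zero on some interval. This gives a scale interval for $\nu_\theta$, contrary to Condition 2.

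So all $\lambda_l$ vanish, for every $a$ and $s$. Hence $\sigma_\theta$ annihilates every monomial in $(A,T,B)$ multiplied by a function in $C_c(0,\infty)$. Since the variables are bounded, $\sigma_\theta=0$. ∎

### Identification in designs with finitely many levels

We now consider linear models on a finite support $\mathcal Z$ that spans $\mathbb R^J$ and satisfies $\mathcal Z=-\mathcal Z$. After centering, this includes every full factorial design with equally spaced levels. Squared terms are allowed for all treatments, and all functions below are restricted to $\mathcal Z$.

Write $Q(\mathbf z)=\sum_{j\le k}Q_{jk}z_jz_k$ and $\bar Q=E(Q)$.

**Condition 3.** $Q-\bar Q$ belongs almost surely to a specified linear space $\mathcal H$ of quadratic forms.

The case $\mathcal H=\{0\}$ describes constant interactions. In every case, the main effects, the direct effects and $B$ remain arbitrarily dependent.

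Let $\mathcal L$ be the space of linear forms, let $\mathcal E=\operatorname{span}(1,\mathcal H)$, and let $\mathcal V=\mathcal E\oplus\mathcal L$. A product of spaces denotes the span of the products of their elements. Define
$$\mathcal N=\{\ell\in\mathcal L:\ \bar Q\,\ell\in\mathcal E\mathcal L\}.$$
Write $M(\cdot)=\mu+\sum_aX_av_a$, where $\mu(\mathbf z)=E(M\mid\mathbf z)$ and $\{v_a\}$ is a basis of $\mathcal V$.

**Theorem 4.** *For equivalent linear models satisfying Condition 3, $\sum_j\Delta E(D_j)z_j\in\mathcal N$.*

*Conversely, suppose that the law of $(X,B,D_0,\dots,D_J)$ in a model dominates a positive multiple of Lebesgue measure on some open set. Then every sufficiently small element of $\mathcal N$ arises as such a difference with that model. Thus the natural effects of all treatments are identifiable in that model if and only if $\mathcal N=\{0\}$.*

*Proof.* If $\bar Q\in\mathcal E$, then $\mathcal N=\mathcal L$ and the first claim is trivial. Otherwise, put $V=M(\cdot)-\mu$ and $G=D_0+\sum_jD_jz_j$. The conditional mean $y(\mathbf z)=E(Y\mid\mathbf z)$ and covariance $\Gamma(\mathbf z)=\operatorname{Cov}(M,Y\mid\mathbf z)$ satisfy
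$$y=\mu E(B)+E(G)+E(BV),\qquad\Gamma=\mu E(BV)+E(VG+BV^2).$$
The odd part of $E(BV)$ is $e(\mathbf z)=\sum_j\operatorname{Cov}(B,A_j)z_j$. The odd part of any element of $\mathcal V\mathcal V$ lies in $\mathcal E\mathcal L$. Separating even and odd parts therefore gives
$$
\begin{aligned}
y_{\rm even}&\equiv E(B)\,\mu_{\rm even}\pmod{\mathcal E},\\
\Gamma_{\rm odd}&\equiv e\,\mu_{\rm even}\pmod{\mathcal E\mathcal L},\\
\textstyle\sum_jE(D_j)z_j&=y_{\rm odd}-E(B)\,\mu_{\rm odd}-e .
\end{aligned}\tag{9}
$$
Since $\mu_{\rm even}-\bar Q$ is constant, the first line identifies $E(B)$. The second identifies $e$ modulo $\mathcal N$, and the third proves the first claim.

For the converse, let $\ell\in\mathcal N$. Then $\mu\ell\in\mathcal V\mathcal L$, so $\mu\ell=\sum_av_ah_a$ for some $h_a\in\mathcal L$. Consequently,
$$M(\cdot)\,\ell=\sum_av_a(h_a+X_a\ell).\tag{10}$$
On the space of coefficients, let $\partial^M_\ell$ be the derivative in the direction that adds $\ell$ to $M(\cdot)$. Let $\partial^G_h$ be the derivative in the direction that adds $h$ to $G$. Define
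$$\mathcal D=\partial_B\partial^M_\ell-\sum_a(\partial^G_{h_a}+X_a\partial^G_\ell)\,\partial_{X_a}-\partial^G_\ell .$$
For $F=\Phi(M(\mathbf z),Y(\mathbf z))$ with $\Phi$ smooth, and $\Psi=\Phi_{my}+B\Phi_{yy}$, we have
$$\partial_B\partial^M_\ell F=\ell\,(\Phi_y+M\Psi),\qquad\partial^G_h\partial_{X_a}F=hv_a\Psi,\qquad\partial^G_\ell F=\ell\,\Phi_y .$$
By (10), $\mathcal DF=0$. The operator $\mathcal D$ also annihilates functions of $X$ alone, whereas $\mathcal DG=-\ell$.

Take a smooth probability density $\chi$ with compact support in the given open set. Define a signed measure $\sigma$ by $\int F\,d\sigma=-\int(\mathcal DF)\chi$. It has a bounded density and total mass zero, so adding $\epsilon\sigma$ to the law of the model gives a probability law for small $|\epsilon|$. This leaves the law of $X$ and the observed law unchanged, and adds $\epsilon\ell$ to $E(G)$. ∎

In such models, the means and the mediator–outcome covariances identify the natural effects whenever the full distribution does. The converse does not use finiteness of the design, so failure of identification is not confined to the special models of Step 5.

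**Corollary 1.**

*(a) Let $\mathcal Z=\{-1,1\}^J$ and $\mathcal H=\{0\}$. Then $\mathcal N\ne\{0\}$ for $J\le3$, while $\mathcal N=\{0\}$ for almost every $\bar Q$ when $J\ge4$.*

*(b) Let $\mathcal Z$ be a full factorial design with at least four levels per treatment, and let $\mathcal H$ be spanned by $d$ quadratic forms. For almost every choice of these forms and $\bar Q$,*
$$\mathcal N=\{0\}\iff d+1\le\frac{(J+1)(J+2)}6 .$$

*Proof.* (a) Here $\ell\in\mathcal N$ if and only if
$$\bar Q_{jk}\ell_l+\bar Q_{jl}\ell_k+\bar Q_{kl}\ell_j=0\quad\text{for all }j<k<l .$$
For $J\le3$, there are fewer equations than unknowns. For $J\ge4$ and all $\bar Q_{jk}=1$, the equations force the $\ell_j$ to be equal, and hence zero. Some maximal minor is therefore a nonzero polynomial in $\bar Q$.

(b) Polynomials of degree at most three are determined by their values on $\mathcal Z$. So $\ell\in\mathcal N$ if and only if $\bar Q\ell\in\mathcal H\mathcal L$ as polynomials.

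Hochster and Laksov (1987) proved that, for $s$ generic quadratic forms in $J$ variables, their products with linear forms span a space of dimension $H_s=\min\{sJ,\binom{J+2}3\}$. Here generic means outside a proper algebraic subset. Hence $\dim\mathcal N=J-(H_{d+1}-H_d)$. This vanishes exactly when $(d+1)J\le\binom{J+2}3$. ∎

### Estimation and inference

Consider $n$ independent observations from a linear model on a fixed finite design, and assume that $A_0$ and $D_0$ have moments of all orders.

When $\mathcal N=\{0\}$, replace $\mu$, $y$ and $\Gamma$ by their sample versions in each arm. Solve the first two lines of (9) by least squares, and substitute in the third. Both regressions have full column rank at the true values, so the estimator is a smooth function of sample moments. It is therefore root-$n$ consistent and asymptotically normal, and the nonparametric bootstrap is valid.

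The next result gives estimators that need no specification of $\mathcal H$. Put $N=BA$ and $T=D+N$. These are the individual indirect and total effects of $Z_1$ at $w=0$.

**Theorem 5.** *Consider linear models with $Q_{11}=0$ and a full factorial design with at least $k+2$ levels per treatment, where $k\ge1$. Let $h$ be a homogeneous polynomial of degree $k$ with $E\{h(R)\}=1$. Then*
$$\delta_h=\frac{(k+1)E(T)-E\{h(R)(T+kN)\}}k$$
*is a linear combination of the moments $E(Y\mid\mathbf z)$ and $E(M^kY\mid\mathbf z)$, and*
$$\delta_h-E(D)=-\operatorname{Cov}\{h(R),\ N+T/k\}.$$
*The moments of $R$ up to order $k$ are also identifiable.*

*Proof.* The coefficient of $t^{k+1}$ in $E(M^kY\mid t,w)$ is
$$E\{(A+R\cdot w)^k(T+BR\cdot w)\}.$$
Interpolation in $t$, and then in $w$, recovers this polynomial. Its homogeneous part of degree $k$ is $E\{(R\cdot w)^k(T+kN)\}$, whose coefficients give $E\{h(R)(T+kN)\}$.

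In the same way, $E(Y\mid\mathbf z)$ gives $E(T)$, and $E(M^i\mid\mathbf z)$ gives $E(R\cdot w)^i$ for $i\le k$. The covariance formula follows from $E\{h(R)\}=1$ and $D=T-N$. ∎

Two choices of $h$ are useful. Both use $\Sigma=E(RR^\top)$.

*Three levels.* Suppose that $R$ lies in an affine hyperplane that misses the origin. This holds for almost every mean when $R$ is an affine function of at most $J-2$ latent variables. The least-squares fit of the constant $1$ on $R$ is then exact. So $h(x)=E(R)^\top\Sigma^+x$, with $\Sigma^+$ the pseudo-inverse, satisfies $h(R)=1$. Hence $\delta_h=E(D)$.

*Four levels.* Suppose that $R$ has a log-concave density, and take $h(x)=x^\top\Sigma^{-1}x/p$. The value $h(R)$ is invariant under invertible linear maps. We may therefore write $R=av+W$, with $v$ a unit vector and $W$ centered with identity covariance. Then
$$p\,h(R)=|W|^2-(v\cdot W)^2+\frac{(a+v\cdot W)^2}{1+a^2}.$$
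The last two terms have universally bounded variance. Klartag and Lehec (2025) proved that $\operatorname{Var}(|W|^2)\le Kp$ for every such log-concave $W$, with $K$ universal. Thus
$$|\delta_h-E(D)|\le K'\,\operatorname{sd}(N+T/2)/\sqrt{J-1}$$
for a universal $K'$. A finite design therefore also gives an error of order $J^{-1/2}$.

In both cases, we estimate $h$ from the sample moments, truncating the pseudo-inverse at the rank of $\Sigma$, which we take as known. For fixed $J$, the delta method gives a root-$n$ consistent and asymptotically normal estimator of $\delta_h$.

## Examples and application

We first give two exact population calculations. We then apply the results to an instrumental variable model.

### Examples

**Example 1.** Take four binary treatments coded $\pm1$, and let $U=\pm1$ with equal probability. Set $Q_{jk}=1$ for $j<k$, $Q_{jj}=0$, $A_j=1+2U$, $B=1-U$ and $D_j=1$. With equal allocation, the per-unit direct effect is $1$ and the indirect effect is $E(BA_j)=-1$.

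The estimator of Li et al. converges to $E(B)E(A_j)=1$ for the indirect effect and to $-1$ for the direct effect. Both signs are wrong, although their model fits the conditional means exactly.

Each three-way interaction coefficient of $\operatorname{Cov}(M,Y\mid\mathbf z)$ equals $-6$. Equation (9) then gives $\operatorname{Cov}(B,A_j)=-2$ and recovers both effects.

**Example 2.** Let $J=2$ and let $R$ be uniform on $[1,2]$. The minimizer in (2) is $\sqrt2$, so $\kappa=3-2\sqrt2\approx0.17$. Now add a third treatment whose interaction with $Z_1$ is $R^2$. The direction of $(R,R^2)$ determines its size, so $\kappa=0$.

If instead the interaction vector is uniform on a centered ball and $J\ge3$, then $\kappa=1-2^{-1/(J-2)}$. For $J=13$ this is about $0.06$, and Theorem 2 gives $\kappa<0.25$ for every bounded log-concave law.

### Application to triangular random coefficient models

Consider the model $X=A+R\cdot W$, $Y=D+BX$, with bounded random coefficients independent of the instruments $W$. Let the support of $W$ have an interior point.

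By analytic continuation, the data determine the laws of $(S(w),D+BS(w))$ for all $w$. These laws are all that the identification arguments in Theorems 1 and 3 use, and the construction in Step 5 preserves them. The joint law of the coefficients is therefore identifiable in every model with slope law $\nu$ if and only if $\kappa(\nu)=0$.

With one instrument and a continuous slope density, this recovers the failure of identification found by Hoderlein, Holzmann, and Meister (2017). With more instruments than latent dimensions in the slopes, Theorem 2 gives identification for almost every mean slope, without independence between coefficients or a monotone first stage.

## Conclusion

We have characterized what multiple treatments identify when a latent confounder may determine all individual effects. The quantity $\kappa(\nu)$ gives the exact worst-case length of the identified set. It vanishes generically when the treatments outnumber the latent dimensions by two, and it is at most of order $J^{-1/2}$ for log-concave interactions. In finite designs, identification reduces to a linear-algebra condition and leads to moment estimators.

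Several limitations remain. The model assumes a quadratic mediator response and additive direct effects that do not interact with the mediator. Theorems 1 and 3 use large treatment values or analytic continuation and give no estimation rate, and our root-$n$ estimators cover linear curves only. Finally, Theorem 1 gives the largest identified set for a given interaction law, and the set for a particular observed law may be smaller.
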